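\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\M}{\mathbf{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\AMSE}{\overline{\mathrm{MMSE}}}

\title{Reconstruction of General Sources via Gaussian Compressive Measurements:
The MMSE up to Logarithms and Its Low-Noise Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

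\begin{abstract}
We characterize, up to logarithmic factors, the minimum mean-squared error (MMSE) of reconstruction from $\ell$ i.i.d.\ Gaussian linear measurements in Gaussian noise of variance $\sigma^2$. The source is arbitrary apart from a finite fourth moment. The characterization is a transport problem in which the kernel does not appear: the source is coupled with itself so as to maximize the mean squared displacement, subject to the directions of displacement being $\ell$-dimensional. The bounds are non-asymptotic, their constants depend only on $\ell$, and they also control the distribution of the MMSE over kernels. Using a radial projection theorem of Ren, we deduce that every source of dimension at least $d$, whose affine span has dimension at least $d+1$, has kernel-averaged MMSE at least $\sigma^{[\ell-d]^++o(1)}$. An average error of order $\sigma^2$ therefore costs such a source at least $d+2$ measurements. For finite mixtures of regular components, not all of dimension zero, we find the exact decay exponent of the kernel-averaged MMSE. This class includes Gaussian mixtures, compact manifolds, ReLU generative models and Ahlfors regular fractals. For these mixtures we also find the exponent of almost every individual kernel that satisfies a self-intersection condition.
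\end{abstract}

\section{Introduction}

Compressive sensing recovers a structured signal from fewer linear measurements than it has coordinates~\cite{CRT,Donoho}. In the Bayesian formulation the structure is a probability distribution, the source. It may describe sparse vectors, a Gaussian mixture model (GMM), a manifold or the output of a generative network~\cite{Bora}. The best attainable accuracy is the minimum mean-squared error (MMSE). There are two basic questions: how many measurements make the MMSE vanish with the noise, and how large is the MMSE at a given noise level?

Renna, Calderbank, Carin and Rodrigues~\cite{Renna} studied these questions for a GMM, without letting the dimension grow. If $s_{\max}$ is the largest rank of a class covariance, they showed that $\ell\ge s_{\max}$ measurements are necessary, and $\ell>s_{\max}$ are sufficient, for the MMSE to vanish as $\sigma\to0$. They also observed numerically that with $s_{\max}+1$ measurements the MMSE decays like $\sigma$, and that the familiar rate $\sigma^2$ needs one more measurement. Their lower bound, which reveals the class to the decoder, does not detect this effect.

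The first question is now well understood for general sources. Any number of random measurements exceeding the dimension of the source determines the signal almost surely~\cite{Alberti,BGS20}. The pointwise regularity of the decoder is studied in~\cite{BGS23}, and the critical dimension in~\cite{Tasso}. Much less is known about the second question. Results in the large-system limit~\cite{WV,RP,Barbier,GS} assume memoryless or mixing sources and resolve the number of measurements to first order. Bounds based on covering numbers~\cite{Jalal,EW} lose at least a constant factor in that number. Neither type of result sees the effect of one or two measurements.

The closest results in fixed dimension are upper bounds. Reboredo \emph{et al.}~\cite{Reboredo} bound the decay of the misclassification probability of a GMM. For $\ell$ delay coordinates of a $d$-dimensional attractor, Schroer, Sauer, Ott and Yorke~\cite{SSOY} conjectured that self-intersections spoil prediction at resolution $\sigma$ on a set of measure of order $\sigma^{\ell-d}$. Bara\'nski, Gutman and \'Spiewak~\cite{BGS24} proved the upper bound, with $d$ the box dimension and an arbitrarily small loss in the exponent.

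The exponent $\ell-d$ comes from a union bound. There are about $\sigma^{-d}$ distinguishable signals, and each distant one is confused with the true signal with probability about $\sigma^\ell$. The difficulty with a converse is that the kernel is linear. It confuses all the signals on a line at once, so what matters is the number of \emph{directions} in which competitors are seen, and this can be much smaller than the number of competitors. For instance, a standard real Gaussian vector in $\mathbb{C}^2$ has dimension two and lies on no complex line. Yet one complex measurement, that is, two real ones, makes its MMSE decay polynomially.

This paper shows that the geometry of these directions determines the MMSE. The main contributions, all for i.i.d.\ real Gaussian kernels, are:
\begin{itemize}
\item A characterization of the MMSE of every source with a finite fourth moment, up to logarithmic factors and an arbitrarily small additive error, with constants that depend only on $\ell$ (Theorem~\ref{th:main});
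\item A converse that assumes no regularity: a source of dimension at least $d$ whose affine span has dimension at least $d+1$ has kernel-averaged MMSE at least $\sigma^{[\ell-d]^++o(1)}$, whether or not $d$ is an integer (Theorem~\ref{th:nec});
\item The exact decay exponent of the kernel-averaged MMSE for every finite mixture of regular components, not all of dimension zero (Theorem~\ref{th:law});
\item The corresponding converse and exponent for almost every individual kernel that satisfies a self-intersection condition (Theorem~\ref{th:fixed}). This proves the exponent observed in~\cite{Renna} whenever two classes of maximal rank span an affine space of dimension greater than $\ell$.
\end{itemize}

Several of our tools are classical. Bounding a risk by pairs of confusable signals goes back to Le Cam~\cite{LeCam} and to Ziv and Zakai~\cite{ZZ}. Our second-moment estimate is a version of the energy method for projections~\cite{Kaufman,Mattila}. Comparing the signal with a posterior sample is standard, and is used for compressive sensing in~\cite{Jalal}. The constraint in our transport problem is analogous to the spread condition for combinatorial thresholds~\cite{FKNP}. The one deep external input is Ren's extension~\cite{Ren} to $\R^n$ of the radial projection theorem of Orponen, Shmerkin and Wang~\cite{OSW}. Theorems~\ref{th:main} and~\ref{th:suff} do not use it.

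Section~\ref{sec:model} describes the model. Section~\ref{sec:general} treats general sources, and Section~\ref{sec:decay} derives the decay exponent. Section~\ref{sec:fixed} passes to individual kernels, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:lem} contains auxiliary lemmas, and Appendices~\ref{app:main}--\ref{app:fixed} contain the proofs.

Vectors and matrices are set in boldface. We write $B(\x,r)$ for the open Euclidean ball and $[u]^+=\max\{u,0\}$. A $k$-plane is an affine subspace of dimension $k$. The \emph{chord} of a pair $(\x,\x')$ is always denoted by $\z=\x'-\x$. The relation $f\le\sigma^{\kappa+o(1)}$ means that, for every $\epsilon>0$, $f\le\sigma^{\kappa-\epsilon}$ for all small $\sigma$. The reverse inequality and equality are defined likewise. The letters $c,C$ denote positive constants that are independent of $\sigma$ and may change from line to line, and $c_\ell,C_\ell$ depend only on $\ell$.

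\section{System model}\label{sec:model}

The signal $\x\in\R^n$ has a law $\mu$ with finite second moment. We observe
\begin{equation}\label{eq:model}
\y=\M\x+\w ,
\end{equation}
where the kernel $\M\in\R^{\ell\times n}$ has i.i.d.\ $\mathcal N(0,1)$ entries, $\w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_\ell)$, and $\x,\M,\w$ are independent. We take $1\le\ell<n$. This loses no generality, since zero coordinates can be appended to $\x$. The decoder knows $\M$ and $\mu$. The error of a given kernel and the kernel-averaged error are
\[
\MMSE(\sigma^2,\M)=\E\big[\|\x-\E[\x|\y,\M]\|^2\,\big|\,\M\big],\qquad
\AMSE(\sigma^2)=\E\,\MMSE(\sigma^2,\M).
\]
Both are nondecreasing in $\sigma$. Rescaling a given kernel only rescales $\sigma$, so it does not affect decay exponents.

A \emph{part} of the source is a nonzero measure $\nu\le\mu$. Its \emph{affine span} is the smallest affine subspace that carries it. It has \emph{dimension at least $d$} if
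\[
\liminf_{r\to0}\frac{\log\nu(B(\x,r))}{\log r}\ge d\qquad\text{for $\nu$-almost every }\x ,
\]
which is the usual lower Hausdorff dimension of a measure.

\section{General sources}\label{sec:general}

For a chord $\z\ne\mathbf 0$ and a unit vector $\vv$, let
\[
\theta_\sigma(\z,\vv)=\max\big\{\sin\angle(\z,\vv),\ \min\{1,\sigma/\|\z\|\}\big\},
\]
and let $\theta_\sigma(\mathbf 0,\vv)=1$. This is the sine of the angle between $\z$ and $\vv$, rounded up to the angular resolution that the noise allows.

\begin{definition}
Let $0<m\le\infty$. A \emph{$(\sigma,m)$-pairing} of $\mu$ is a measure $Q(d\x,d\x')=\mu(d\x)Q_\x(d\x')$ that is symmetric in $\x$ and $\x'$ and satisfies, for $\mu$-almost every $\x$, all unit vectors $\vv$ and all $0<\theta\le1$,
\begin{align}
Q_\x\{\x':\theta_\sigma(\z,\vv)\le\theta\}&\le\theta^\ell, \label{eq:P1}\\
\int_{\{\theta_\sigma(\z,\vv)\le\theta\}}\|\z\|^2\,dQ&\le m\,\theta^\ell. \label{eq:P2}
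\end{align}
We let $\T(\sigma,m)$ be the supremum of $\int\|\z\|^2dQ$ over all such $Q$.
\end{definition}

Taking $\theta=1$ shows that both marginals of $Q$ are at most $\mu$, so $Q$ is a partial coupling of the source with itself. The quantity $\theta^\ell$ is the order of $\PP(\|\M\vv\|\le\theta)$. Thus \eqref{eq:P1} forbids a signal from having a partner in a given direction more often than the kernel is blind to that direction. Condition \eqref{eq:P2} is void when $m=\infty$.

\begin{theorem}\label{th:main}
Consider the model \eqref{eq:model} with any source such that $\E\|\x\|^4\le1$. Let $0<\sigma,\eta\le1/2$ and $L=\log(1/(\sigma\eta))$. Then, for every $0<m\le\infty$,
\begin{equation}\label{eq:main}
\frac{\T(\sigma,m)-\eta}{C_\ell\,L}\ \le\ \E\min\{\MMSE(\sigma^2,\M),m\}\ \le\ C_\ell\,L^{\ell/2}\,\T(\sigma,m)+\eta .
\end{equation}
The constant $C_\ell$ depends neither on the source nor on $n$.
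\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

We draw three conclusions.
\begin{itemize}
\item \emph{The average error.} Multiplying $\x$ and $\sigma$ by a common factor multiplies both $\AMSE$ and $\T(\sigma,\infty)$ by its square, so the normalization of the fourth moment is harmless. For $R\ge1$, the restriction of $(\sigma/R)^\ell\mu\times\mu$ to $\{\|\z\|\le R\}$ is a $(\sigma,\infty)$-pairing. Hence $\T(\sigma,\infty)\ge c\sigma^\ell$ unless $\mu$ is a point mass. Taking $\eta=\sigma^{\ell+1}$, we find that every source with finite fourth moment satisfies, for small $\sigma$,
\begin{equation}\label{eq:avg}
\frac{c\,\T(\sigma,\infty)}{\log(1/\sigma)}\le\AMSE(\sigma^2)\le C\log^{\ell/2}(1/\sigma)\,\T(\sigma,\infty).
\end{equation}

\item \emph{The distribution over kernels.} Write the middle term of \eqref{eq:main} as $pm$, with $m$ finite. Then the MMSE is at least $m$ with probability at most $p$, and it is at least $pm/2$ with probability at least $p/2$. The function $m\mapsto\T(\sigma,m)$ therefore separates errors caused by rare kernels from errors suffered by a non-negligible fraction of kernels.

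\item \emph{The power $\ell/2$ cannot be lowered.} Let $\mu=(1-\sigma)\delta_{\mathbf 0}+\sigma\delta_{\vv}$ with $\|\vv\|=1$, so that $\T(\sigma,\infty)\le2\sigma^{\ell+1}$. Suppose $\|\M\vv\|^2\le2\sigma^2\log\frac{1-\sigma}{\sigma}$. Given $\x=\vv$, the posterior weight of $\vv$ is then at most $1/2$ with probability at least $1/2$, so the MMSE is at least $\sigma/8$. Hence $\AMSE\ge c\,\sigma^{\ell+1}\log^{\ell/2}(1/\sigma)$ for small $\sigma$, which matches \eqref{eq:main} with $\eta=\sigma^{\ell+2}$.
\end{itemize}

\section{The low-noise regime}\label{sec:decay}

We now evaluate the transport problem as $\sigma\to0$. Constructing a pairing gives a necessary condition for a given rate of decay, and bounding all pairings gives a sufficient one.

\subsection{Necessary condition}

\begin{theorem}\label{th:nec}
Consider the model \eqref{eq:model}. Suppose that some part of the source has dimension at least $d\ge0$ and an affine span of dimension $a\ge1$. Then
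\[
\AMSE(\sigma^2)\ge\sigma^{[\ell-\min\{d,\,a-1\}]^++o(1)} .
\]
In particular, if $a\ge d+1$, then $\AMSE(\sigma^2)=O(\sigma^2)$ requires $\ell\ge d+2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

Thus a source of dimension at least $d$ can beat the exponent $[\ell-d]^+$ on average only if it lies in a plane of dimension $\lceil d\rceil$. No arithmetic or self-similar structure can substitute for this.

\subsection{Sufficient condition}

A matching upper bound needs control of the size of the source from both sides.

\begin{definition}
A probability measure with finite moments of all orders is \emph{regular of dimension $d$} if, for every $\epsilon>0$, there is a $C$ such that for all $0<r\le1$:
\begin{itemize}
\item[(R1)] every ball of radius $r$ has mass at most $Cr^{d-\epsilon}$;
\item[(R2)] some family of at most $Cr^{-d-\epsilon}$ balls of radius $r$ covers all but $Cr^2$ of the mass.
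\end{itemize}
A \emph{regular mixture} is a source $\mu=\sum_{i=1}^Kp_i\mu_i$, where $p_i>0$, each $\mu_i$ is regular of some dimension $d_i$, and $d_{\max}=\max_id_i>0$.
\end{definition}

One example is an \emph{Ahlfors $d$-regular} measure. It has compact support, and $cr^d\le\mu(B(\x,r))\le Cr^d$ for all $\x$ in the support and all $r\le1$. Further examples are given in Section~\ref{sec:ex}.

For a regular mixture, let $a_{ij}$ be the dimension of the affine span of $\mu_i+\mu_j$. Define
\begin{equation}\label{eq:kappa}
d^\star=\max_{i,j}\,\min\{d_i,\ d_j,\ a_{ij}-1\},\qquad
\kappa=\min\{2,\ [\ell-d^\star]^+\},
\end{equation}
where $i=j$ is allowed. Note that $0\le d^\star\le d_{\max}$.

\begin{theorem}\label{th:suff}
Consider the model \eqref{eq:model} with a regular mixture. Then $\AMSE(\sigma^2)\le\sigma^{\kappa+o(1)}$ and, with probability one, $\MMSE(\sigma^2,\M)\le\sigma^{\kappa+o(1)}$. If the source is Ahlfors $d$-regular and $\ell>d+2$, then $\AMSE(\sigma^2)=O(\sigma^2)$.
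\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:suff}.
\end{IEEEproof}

\subsection{The MMSE decay law}

\begin{theorem}\label{th:law}
Consider the model \eqref{eq:model} with a regular mixture, and let $\kappa$ be given by \eqref{eq:kappa}. Then
\[
\lim_{\sigma\to0}\frac{\log\AMSE(\sigma^2)}{\log\sigma}=\kappa .
\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:suff} gives the upper bound on the MMSE. Let $i,j$ attain the maximum in \eqref{eq:kappa}. By (R1), the part $(p_i\mu_i+p_j\mu_j)/2$ has dimension at least $\min\{d_i,d_j\}$, so Theorem~\ref{th:nec} gives $\AMSE\ge\sigma^{[\ell-d^\star]^++o(1)}$. Lemma~\ref{lem:two} gives $\AMSE\ge\sigma^{2+o(1)}$.
\end{IEEEproof}

The averaged error of a regular mixture thus has three regimes:
\begin{itemize}
\item For $\ell\le d^\star$, it has no polynomial decay;
\item For $d^\star<\ell<d^\star+2$, it decays with exponent $\ell-d^\star$, more slowly than the noise power;
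\item For $\ell\ge d^\star+2$, it decays with exponent $2$.
\end{itemize}
For non-integer dimensions, Theorems~\ref{th:nec} and~\ref{th:suff} also give the exact number of measurements needed for bounded noise sensitivity.

\begin{corollary}
Let $\mu$ be Ahlfors $d$-regular, where $d$ is not an integer, and suppose that no $\lceil d\rceil$-plane carries $\mu$. Then $\AMSE(\sigma^2)\to0$ as soon as $\ell\ge\lceil d\rceil$, whereas $\AMSE(\sigma^2)=O(\sigma^2)$ if and only if $\ell\ge\lceil d\rceil+2$.
\end{corollary}

\section{From averaged to individual kernels}\label{sec:fixed}

In practice a kernel is drawn once and then kept, and it can do better than the average. Take a mixture of two rank-one Gaussians on distinct coplanar lines, with $\ell=2$. Then $\kappa=1$. However, almost every kernel is injective on the common plane, so linear inversion has error $O(\sigma^2)$. A converse for individual kernels therefore needs a condition which says that the measured source meets itself.

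\begin{definition}
A kernel $\M$ \emph{folds} an atomless measure $\nu$ if
\[
\limsup_{r\to0}\ r^{-\ell}\,(\nu\times\nu)\{\|\M\z\|\le r\|\z\|\}>0 .
\]
\end{definition}

\begin{theorem}\label{th:fixed}
Consider the model \eqref{eq:model}, and let $\nu$ be a part of the source of dimension at least $d>0$.
\begin{itemize}
\item[(a)] Almost every kernel that folds $\nu$ satisfies $\MMSE(\sigma^2,\M)\ge\sigma^{[\ell-d]^++o(1)}$.
\item[(b)] If the source is a regular mixture and $d=d_{\max}$, then almost every kernel that folds $\nu$ satisfies
\[
\MMSE(\sigma^2,\M)=\sigma^{\min\{2,\,[\ell-d]^+\}+o(1)} .
\]
\item[(c)] The kernel folds $\nu$ with positive probability if some nonzero measure $\xi\le\nu\times\nu$ satisfies $\iint(\sin\angle(\z,\z'))^{-\ell}\,d\xi\,d\xi<\infty$, where $\z,\z'$ are the chords of the two pairs.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
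\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Gaussian mixtures}

A Gaussian law of rank $s$ is regular of dimension $s$. Indeed, it has a bounded density on an $s$-plane, and a ball of radius $C\sqrt{\log(2/r)}$ contains all but $r^2$ of its mass.

\begin{corollary}\label{cor:gmm}
Consider the model \eqref{eq:model} with a finite GMM whose largest rank is $s_{\max}\ge1$. If two classes of rank $s_{\max}$ have different supports, then
\begin{equation}\label{eq:gmm}
\AMSE(\sigma^2)=\sigma^{\min\{2,\,[\ell-s_{\max}]^+\}+o(1)} .
\end{equation}
Otherwise \eqref{eq:gmm} holds with $s_{\max}-1$ in place of $s_{\max}$. If two classes $i,j$ of rank $s_{\max}$ have $a_{ij}>\ell$, then with probability one $\MMSE(\sigma^2,\M)$ has the exponent in \eqref{eq:gmm}.
\end{corollary}
\begin{IEEEproof}
We have $d^\star=s_{\max}$ in the first case and $d^\star=s_{\max}-1$ in the second, so Theorem~\ref{th:law} applies.

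For the last claim, the chord between independent signals of classes $i$ and $j$ has a positive continuous density on an affine space $A$ whose linear span has dimension $a_{ij}$. Hence either $\dim A>\ell$, or $\dim A=\ell$ and $\mathbf 0\notin A$. Almost every $\M$ maps $A$ onto $\R^\ell$, and so annihilates a nonzero point of $A$. In a fixed small neighborhood of that point, the event $\|\M\z\|\le r\|\z\|$ has probability at least $cr^\ell$. Thus $\M$ folds $(p_i\mu_i+p_j\mu_j)/2$, and Theorem~\ref{th:fixed}(b) applies.
\end{IEEEproof}

The synthetic GMM experiment in~\cite{Renna} has $s_{\max}=2$ and $a_{12}=4$. For $\ell=3$, Corollary~\ref{cor:gmm} gives the observed exponent $1$ for almost every kernel.

\subsection{Manifolds and generative models}

A positive continuous density on a compact smooth submanifold without boundary, of dimension $d\ge1$, is Ahlfors $d$-regular. Its affine span has dimension at least $d+1$, so $\kappa=\min\{2,[\ell-d]^+\}$. Almost every kernel that is not injective on the manifold has the same exponent. Indeed, by parametric transversality, $\mathbf 0$ is a regular value of $(\x,\x')\mapsto\M\z$ off the diagonal for almost every $\M$, and a single regular zero makes $\M$ fold the source.

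A ReLU network is affine on each of finitely many polyhedra. If its input is Gaussian, its output law is a finite mixture whose components are each dominated by a multiple of a Gaussian law. Such domination preserves regularity. Theorem~\ref{th:law} therefore applies to every such network whose output is not almost surely constant.

\subsection{Fractal sources}

The natural measure on the Menger sponge is Ahlfors regular with $d=\log20/\log3\approx2.727$. A single sponge in a three-dimensional subspace of $\R^6$ has $d^\star=2$, so its exponents for $\ell=3,4,5$ are $1,2,2$. A mixture of two sponges in orthogonal subspaces has $d^\star=d$, and its exponents are $3-d\approx0.273$, $4-d\approx1.273$ and $2$.

The first two of these exponents also hold for an individual kernel with positive probability. A bounded cone of aperture $\theta$ is covered by $C/\theta$ balls of radius $\theta$. A chord between the two sponges therefore lies in the cone with probability at most $C\theta^{2d-1}$. Since $2d-1>4$, Theorem~\ref{th:fixed}(c) applies.

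\section{Conclusion}\label{sec:concl}

For every source with a finite fourth moment, the MMSE of a fixed number of Gaussian measurements is given, up to logarithms, by a self-transport problem with a constraint on directions. The slow decay seen in~\cite{Renna} is an instance of a general law. Unless a source of dimension at least $d$ lies in a $\lceil d\rceil$-plane, an average error of the order of the noise power needs at least $d+2$ random measurements. For regular mixtures the exponent is exactly \eqref{eq:kappa}. The analysis does not determine power offsets, it does not decide whether there is an error floor when $\kappa=0$, and its converses do not cover designed kernels.

\appendices

\section{Useful lemmas}\label{app:lem}

For $\g\sim\mathcal N(\mathbf 0,\mathbf I_\ell)$, $\bb\in\R^\ell$ and $r>0$, we use the elementary bounds
\begin{equation}\label{eq:ball}
\PP(\|\g+\bb\|\le r)\le r^\ell,\qquad \PP(\|\g\|\le r)\ge c_\ell\min\{1,r\}^\ell .
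\end{equation}
We also use the fact that $\M$ maps orthogonal vectors to independent Gaussian vectors.

\begin{lemma}\label{lem:lecam}
Fix $\M$. Let $P$ be a measure on pairs that is carried by $\{\|\M\z\|\le\sigma\}$ and has both marginals at most $\mu$. Then $\MMSE(\sigma^2,\M)\ge\frac18\int\|\z\|^2dP$.
\end{lemma}
\begin{IEEEproof}
Let $e(\x)$ be the mean-squared error of the conditional mean estimator $\hat\x$ when the signal is $\x$. If $\|\M\z\|\le\sigma$, the minimum of the densities of $\y$ given $\x$ and given $\x'$ has integral at least $2\PP(\mathcal N(0,1)>1/2)>1/2$. Also, $\|\x-\hat\x\|^2+\|\x'-\hat\x\|^2\ge\|\z\|^2/2$. Hence $e(\x)+e(\x')\ge\|\z\|^2/4$. Integrate this against $P$.
\end{IEEEproof}

For $\z\neq\mathbf 0$, define the following weight, which is a function of $\M$ with mean one:
\[
W(\z)=\frac{\one\{\|\M\z\|\le\sigma\}}{\PP(\|\M\z\|\le\sigma)} .
\]

\begin{lemma}\label{lem:corr}
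For nonzero $\z,\z'$, we have $\E[W(\z)W(\z')]\le C_\ell\,\theta_\sigma(\z',\z/\|\z\|)^{-\ell}$.
\end{lemma}
\begin{IEEEproof}
Let $r=\sigma/\|\z'\|$ and $s=\sin\angle(\z,\z')$. The component of $\z'$ orthogonal to $\z$ has length $s\|\z'\|$. By \eqref{eq:ball}, $\PP(\|\M\z'\|\le\sigma\,|\,\M\z)\le\min\{1,r/s\}^\ell$. Dividing by $\PP(\|\M\z'\|\le\sigma)\ge c_\ell\min\{1,r\}^\ell$ gives
\[
\E[W(\z')\,|\,\M\z]\le c_\ell^{-1}\max\{s,\min\{1,r\}\}^{-\ell}.
\]
Multiply by $W(\z)$ and take expectations.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
Let $Q$ be a $(\sigma,m)$-pairing carried by $\{0<\|\z\|\le R\}$, where $R\ge\sigma$. Put
\[
N(\x)=\int W(\x'-\x)\,Q_\x(d\x'),\qquad \Lambda=C_\ell\,\big(1+\ell\log(R/\sigma)\big),
\]
with $C_\ell$ as in Lemma~\ref{lem:corr}. Then, for $\mu$-almost every $\x$ and every $\z_0\ne\mathbf 0$,
\begin{equation}\label{eq:WN}
\E[W(\z_0)N(\x)]\le\Lambda .
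\end{equation}
Moreover, $\E\min\{\MMSE(\sigma^2,\M),m\}\ge(96\Lambda)^{-1}\int\|\z\|^2dQ$.
\end{lemma}
\begin{IEEEproof}
Let $\vv=\z_0/\|\z_0\|$. Every chord of $Q$ has $\theta_\sigma(\z,\vv)\ge\sigma/R$, so \eqref{eq:P1} gives
\[
\int\theta_\sigma(\z,\vv)^{-\ell}\,dQ_\x\le1+\int_1^{(R/\sigma)^\ell}\frac{du}{u}=1+\ell\log(R/\sigma).
\]
Together with Lemma~\ref{lem:corr}, this proves \eqref{eq:WN}. Let $S=m^{-1}\int\|\z\|^2W(\z)\,dQ$, with $S=0$ if $m=\infty$. The same computation, using \eqref{eq:P2}, gives $\E[W(\z_0)S]\le\Lambda$.

Let $I(\x,\x')$ be the indicator that $N(\x)$, $N(\x')$ and $S$ are all at most $6\Lambda$. Apply Markov's inequality three times under the law of $\M$ tilted by $W(\z)$. This gives $\E[W(\z)I(\x,\x')]\ge1/2$ for $Q$-almost every pair.

For each $\M$, consider the measure $dP=(6\Lambda)^{-1}W(\z)I(\x,\x')\,dQ$. It is symmetric and carried by $\{\|\M\z\|\le\sigma\}$. The density of its marginal with respect to $\mu$ is at most $(6\Lambda)^{-1}N(\x)\one\{N(\x)\le6\Lambda\}\le1$. The restriction on $S$ gives $\int\|\z\|^2dP\le m$. By Lemma~\ref{lem:lecam},
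\[
\min\{\MMSE(\sigma^2,\M),m\}\ge\frac18\int\|\z\|^2dP .
\]
Taking expectations completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:two}
For a regular mixture, $\MMSE(\sigma^2,\M)\ge\sigma^{2+o(1)}$ for every $\M$, and $\AMSE(\sigma^2)\ge\sigma^{2+o(1)}$.
\end{lemma}
\begin{IEEEproof}
Choose $i$ with $d=d_i>0$. Let $0<\epsilon<d$ and $\rho=\sigma^{1+\epsilon}$. By (R2), for small $\sigma$ there are at most $C\rho^{-d-\epsilon}$ disjoint sets $A$ of positive mass and diameter at most $2\rho$, with total $\mu_i$-mass at least $3/4$. The measure
\[
P=p_i\sum_A\frac{\mu_i|_A\times\mu_i|_A}{\mu_i(A)}
\]
has marginals at most $\mu$ and mass at least $3p_i/4$. By (R1), $P\{\|\z\|<r\}\le Cp_i\rho^{-d-\epsilon}r^{d-\epsilon}$. This is at most $p_i/4$ for $r=c\rho^{(d+\epsilon)/(d-\epsilon)}$. Whenever the operator norm of $\M$ is at most $\sigma^{-\epsilon}/2$, Lemma~\ref{lem:lecam} gives $\MMSE(\sigma^2,\M)\ge p_ir^2/16$. The norm condition holds eventually for each $\M$, and its probability tends to one. Let $\epsilon\to0$.
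\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Lower bound}

Every pairing has $\int\|\z\|^4dQ\le16$, because its marginals are at most $\mu$. Deleting the zero chords and those longer than $R=4/\sqrt\eta$ leaves a pairing, and lowers $\int\|\z\|^2dQ$ by at most $\eta$. Apply Lemma~\ref{lem:lower}, noting that $\Lambda\le C_\ell L$.

\subsection{Upper bound}

The bound is trivial if $m<\eta$, so let $m\ge\eta$. We build a pairing from the signal and a posterior sample. Let $\varphi$ be the density of $\w$, and let $p_\M(\y)=\int\varphi(\y-\M\x)\,\mu(d\x)$. Draw $\x'$ from the posterior, independently of $\x$ given $(\y,\M)$. Given $\M$, the law of $(\x,\x',\y)$ is
\begin{equation}\label{eq:joint}
\frac{\varphi(\y-\M\x)\,\varphi(\y-\M\x')}{p_\M(\y)}\ \mu(d\x)\,\mu(d\x')\,d\y .
\end{equation}
This is symmetric in $\x$ and $\x'$, and $\E[\|\z\|^2|\M]=2\,\MMSE(\sigma^2,\M)$.

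\emph{Truncation.} Put $R=\sqrt{32\ell}/\eta$ and $\tau=\eta^2(2R)^{-\ell}/16$. Since $\PP(\|\g\|>\lambda)\le2^{\ell/2}e^{-\lambda^2/4}$, we can choose $1\le\lambda\le C_\ell\sqrt L$ such that
\begin{equation}\label{eq:q}
q:=\PP(\|\g\|>\lambda)\le\eta\tau\sigma^\ell/2 .
\end{equation}
Let $\mathcal G$ be the event that $\|\M\z\|\le2\lambda\sigma$ and $p_\M(\y)\ge\tau$. Both $\y-\M\x$ and $\y-\M\x'$ are distributed as $\w$, so the first condition fails with probability at most $2q\le\eta^2/8$. Since $\E\|\y\|^2\le2\ell$, the second fails with probability at most
\[
\PP(\|\y\|>R)+\tau(2R)^\ell\le\eta^2/8 .
\]
By the Cauchy--Schwarz inequality, $\E[\|\z\|^2\one_{\mathcal G^c}]\le4\,\PP(\mathcal G^c)^{1/2}\le2\eta$.

Let $\chi=\min\{1,m/\MMSE(\sigma^2,\M)\}$, and define the symmetric measure
\[
Q^0(D)=\E\big[\chi\,\one_{\mathcal G}\,\one\{(\x,\x')\in D\}\big].
\]
Formula \eqref{eq:joint} defines $Q^0_\x$ for every $\x$. We have shown that
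\begin{equation}\label{eq:value}
\int\|\z\|^2dQ^0\ge2\,\E\min\{\MMSE(\sigma^2,\M),m\}-2\eta .
\end{equation}

\emph{The constraints.} Fix $\vv$ and $\theta<1$, and consider the pairs with $\theta_\sigma(\z,\vv)\le\theta$. They satisfy $\|\z\|\ge\sigma/\theta$, and the component $\vv_\z$ of $\vv$ orthogonal to $\z$ has length at most $\theta$. On $\mathcal G$ we therefore have
\[
\|\M\vv\|\le\|\M\z\|/\|\z\|+\|\M\vv_\z\|\le2\lambda\theta+\|\M\vv_\z\| .
\]
So at least one of the following events occurs:
\[
\mathcal E_1=\{\|\M\vv\|\le3\lambda\theta\},\qquad \mathcal E_2=\{\|\M\vv_\z\|>\lambda\theta\}.
\]
We bound their contributions to the left sides of \eqref{eq:P1} and \eqref{eq:P2} for $Q^0$.

The event $\mathcal E_1$ depends only on $\M$, which is independent of $\x$. By \eqref{eq:ball}, it contributes at most $(3\lambda\theta)^\ell$ to \eqref{eq:P1}. Its contribution to \eqref{eq:P2} is at most
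\[
\E\big[2\chi\,\MMSE(\sigma^2,\M)\one_{\mathcal E_1}\big]\le2m(3\lambda\theta)^\ell .
\]

For $\mathcal E_2$ we use the lower bound on $p_\M$. By \eqref{eq:joint}, the part of $Q^0$ that comes from $\mathcal E_2$ has a density with respect to $\mu\times\mu$ that is at most
\[
\tau^{-1}\,\E\big[(\varphi*\varphi)(\M\z)\,\one\{\|\M\vv_\z\|>\lambda\theta\}\big].
\]
Here $\z$ is fixed and the expectation is over $\M$ alone, so $\M\z$ and $\M\vv_\z$ are independent. The mean of $(\varphi*\varphi)(\M\z)$ is $(2\pi(\|\z\|^2+2\sigma^2))^{-\ell/2}\le(\theta/\sigma)^\ell$, and the mean of the indicator is at most $q$. By \eqref{eq:q}, the density is at most $\eta\theta^\ell/2$. Since $\iint\|\z\|^2d\mu\,d\mu\le2$, the event $\mathcal E_2$ contributes at most $\theta^\ell$ to \eqref{eq:P1} and at most $\eta\theta^\ell\le m\theta^\ell$ to \eqref{eq:P2}.

For $\theta=1$, the two left sides are at most $1$ and $2m$. It follows that $Q^0/(3(3\lambda)^\ell)$ is a $(\sigma,m)$-pairing. By \eqref{eq:value},
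\[
\E\min\{\MMSE(\sigma^2,\M),m\}\le\tfrac32(3\lambda)^\ell\,\T(\sigma,m)+\eta ,
\]
which is the claim. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:nec}}\label{app:nec}

Let $\nu$ be a part of the source. Following the notion of thin tubes in~\cite{OSW}, call a symmetric Borel set $G$ of pairs \emph{$t$-thin} if its chord lengths lie in a compact subset of $(0,\infty)$ and, for some $C$ and all $\x$, $\vv$ and $0<\theta\le1$,
\[
\nu\{\x':(\x,\x')\in G,\ \sin\angle(\z,\vv)\le\theta\}\le C\theta^t .
\]

\begin{lemma}\label{lem:thin}
If $G$ is $t$-thin and $0\le t\le\ell$, there is a $c>0$ such that $Q=c\,\sigma^{\ell-t}(\nu\times\nu)|_G$ is a $(\sigma,\infty)$-pairing for all $\sigma\le1$.
\end{lemma}
\begin{IEEEproof}
Let $R\ge1$ bound the chord lengths. The left side of \eqref{eq:P1} vanishes unless $\theta\ge\sigma/R$. In that case, since $d\nu/d\mu\le1$, it is at most $cC\sigma^{\ell-t}\theta^t\le cCR^{\ell-t}\theta^\ell$. Take $c=1/(CR^{\ell-t})$.
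\end{IEEEproof}

Thin sets are supplied by the following result. It is Theorem~1.13 of~\cite{Ren} with $\varepsilon=1$, with the explicit form of the constant $C''$ omitted.

\medskip
\noindent\textbf{Radial projection theorem (Ren).}
\emph{Let $1\le k\le n-1$ be an integer and let $k-1<t<s\le k$. Let $\nu_1,\nu_2$ be measures of mass at most one on the unit ball, whose supports are separated by a distance of order one, and which satisfy $\nu_i(B(\x,r))\le Cr^s$ for all $\x$ and $r$. For $J>0$ and $0<r_0\le1$, let $\mathcal A(J,r_0)$ be the set of pairs in $\operatorname{supp}\nu_1\times\operatorname{supp}\nu_2$ whose two points lie in the $r_0$-neighborhood of one $k$-plane, this neighborhood having $(\nu_1+\nu_2)$-mass at least $1/J$. There are $J_0$ and $C'$ with the following property. For all $J\ge J_0$ and $0<r_0\le1$, there are a set $\mathcal B$ with $(\nu_1\times\nu_2)(\mathcal B)\le C'/J$ and a constant $C''$ such that
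\[
\nu_2\{\x'\in U:(\x,\x')\notin\mathcal A(J,r_0)\cup\mathcal B\}\le C''r^t
\]
for every $\x\in\operatorname{supp}\nu_1$, every $r$ and every tube $U$ of radius $r$ through $\x$.}
\medskip

Enlarging the excluded sets only weakens this statement. We may therefore use closed neighborhoods, which makes $\mathcal A(J,r_0)$ closed, and take $\mathcal B$ to be Borel.

\begin{lemma}\label{lem:dec}
Let $\nu$ have dimension at least $d$. Let $0<t<\min\{d,n-1\}$ be a non-integer, and put $k=\lceil t\rceil$. The $k$-planes of positive $\nu$-mass form a countable family $\{H_i\}$ whose pairwise intersections are $\nu$-null. Up to a $\nu\times\nu$-null set, all pairs are covered by the sets $H_i\times H_i$ and countably many $t$-thin sets.
\end{lemma}
\begin{IEEEproof}
Choose $s$ with $t<s<\min\{d,k\}$. The compact sets
\[
E_j=\{\x:\|\x\|\le j,\ \nu(B(\x,r))\le jr^s\text{ for all }r>0\}
\]
increase to a set of full measure, and $\nu(E_j\cap B(\x,r))\le j(2r)^s$ for all $\x$ and $r$. Since $s>k-1$, every $(k-1)$-plane is null. This proves the first claim.

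The off-diagonal pairs are covered by countably many products $B_1\times B_2$ of closed balls whose common radius is a quarter of the distance between their centers. The diagonal is null. It therefore suffices to treat $\nu_1\times\nu_2$, where $\nu_1$ and $\nu_2$ are the restrictions of $\nu$ to $E_j\cap B_1$ and $E_j\cap B_2$. After a similarity, the radial projection theorem applies to these two measures in either order.

Fix an integer $J\ge J_0$. The sets $\mathcal A(J,r_0)$ decrease as $r_0\to0$. Suppose that a pair lies in all of them. A subsequence of the corresponding planes converges to a $k$-plane $H$ that contains both points. Every neighborhood of $H$ has $(\nu_1+\nu_2)$-mass at least $1/J$, so $\nu(H)\ge1/J$. Hence, for small $r_0$, the part of $\mathcal A(J,r_0)$ outside $\bigcup_iH_i\times H_i$ has measure at most $1/J$.

For such an $r_0$, delete from $\operatorname{supp}\nu_1\times\operatorname{supp}\nu_2$ the set $\mathcal A(J,r_0)$ and the exceptional sets $\mathcal B$ for both orders. Then add the mirror image of what remains. The resulting set is $t$-thin, because a bounded cone with vertex $\x$ and aperture $\theta$ lies in a tube of radius $O(\theta)$ through $\x$. The deleted pairs outside $\bigcup_iH_i\times H_i$ have measure $O(1/J)$. Let $J\to\infty$.
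\end{IEEEproof}

We now prove the theorem. Let $t_0=\min\{d,a-1,\ell\}$.

Suppose first that $t_0>0$. Take a non-integer $t\in(0,t_0)$, so that $k=\lceil t\rceil\le a-1$. No $k$-plane carries $\nu$. Since the planes $H_i$ are essentially disjoint, $\sum_i\nu(H_i)^2<\nu(\R^n)^2$. By Lemma~\ref{lem:dec}, some $t$-thin set $G$ has positive measure.

If $t_0=0$, take $t=0$ and $G=\{1/R\le\|\z\|\le R\}$. This set is $0$-thin, and it has positive measure for large $R$ because $a\ge1$.

In both cases, Lemmas~\ref{lem:thin} and~\ref{lem:lower} give $\AMSE(\sigma^2)\ge c\,\sigma^{\ell-t}/\log(1/\sigma)$ for small $\sigma$. Let $t\to t_0$, and note that $\ell-t_0=[\ell-\min\{d,a-1\}]^+$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:suff}}\label{app:suff}

\subsection{Regular mixtures}

Fix $\epsilon>0$ and a $(\sigma,\infty)$-pairing $Q$. The constants below do not depend on $Q$. Put $f_i=p_i\,d\mu_i/d\mu$, so that $\sum_if_i=1$, and split $Q$ into the measures $dQ^{ij}=f_i(\x)f_j(\x')\,dQ$. By symmetry, it suffices to bound $\int\|\z\|^2dQ^{ij}$ when $d_j\le d_i$. We have $Q^{ij}(d\x,d\x')\le\mu_i(d\x)Q_\x(d\x')$, and the second marginal of $Q^{ij}$ is at most $\mu_j$.

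Take the family of balls $B(\bb,\sigma)$ that (R2) provides for $\mu_j$. Chords of length at most $2\sigma$ contribute at most $4\sigma^2$. Chords longer than $\sigma^{-\epsilon}$ contribute at most $\sigma^2\int\|\z\|^{2+2/\epsilon}dQ\le C\sigma^2$. The other chords with $\x'$ outside the balls contribute at most $C\sigma^{2-2\epsilon}$.

For $r\in\{2\sigma,4\sigma,8\sigma,\dots\}$ with $r\le\sigma^{-\epsilon}$, let $\alpha(r)$ be the $Q^{ij}$-mass of the remaining pairs with $r<\|\z\|\le2r$. Clearly $\alpha(r)\le1$. We give two further bounds.

First, suppose that such a pair has $\x'\in B(\bb,\sigma)$. Then $0<\|\bb-\x\|<3r$, and $\theta_\sigma(\z,\vv)\le\sigma/r$ for $\vv=(\bb-\x)/\|\bb-\x\|$. By \eqref{eq:P1}, (R1) and (R2),
\[
\alpha(r)\le\Big(\frac\sigma r\Big)^{\ell}\sum_\bb\mu_i(B(\bb,3r))
\le C\Big(\frac\sigma r\Big)^{\ell}\sigma^{-d_j-\epsilon}\min\{1,r\}^{d_i-\epsilon}
\le C\sigma^{-2\epsilon}\Big(\frac\sigma r\Big)^{\ell-d_j}.
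\]

Second, all chords of $Q^{ij}$ lie in a linear space of dimension $a_{ij}$. If $a_{ij}=0$, then $\alpha(r)=0$. Otherwise, the unit sphere of this space is covered by $C(r/\sigma)^{a_{ij}-1}$ caps of radius $\sigma/r$, and \eqref{eq:P1} gives $\alpha(r)\le C(\sigma/r)^{\ell-a_{ij}+1}$.

The largest of the exponents $0$, $\ell-d_j$ and $\ell-a_{ij}+1$ is at least $\kappa$. Since $0\le\kappa\le2$,
\[
r^2\alpha(r)\le C\sigma^{\kappa-2\epsilon}r^{2-\kappa}\le C\sigma^{\kappa-4\epsilon}.
\]
There are $O(\log(1/\sigma))$ values of $r$, so $\T(\sigma,\infty)\le\sigma^{\kappa+o(1)}$. The bound on $\AMSE$ follows from \eqref{eq:avg}. Markov's inequality and the Borel--Cantelli lemma give the almost sure bound along dyadic values of $\sigma$, and monotonicity extends it to all $\sigma$.

\subsection{Ahlfors regular sources}

This is a standard union bound. Take a maximal $\sigma$-separated subset of the support. It has at most $C(r/\sigma)^d$ points in any ball of radius $r\ge\sigma$. Let the decoder output a point $\bb$ of this set that minimizes $\|\y-\M\bb\|$.

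Fix $\x$, and let $\bb_0$ be a point of the set within distance $\sigma$ of $\x$. If $\bb$ is output, then $\|\M(\bb-\bb_0)\|\le2\|\y-\M\bb_0\|$. Suppose $\|\bb-\bb_0\|\ge4\sigma$, and write $\x-\bb_0=\beta(\bb-\bb_0)+\mathbf h$ with $\mathbf h\perp\bb-\bb_0$. Then $|\beta|\le1/4$ and $\|\mathbf h\|\le\sigma$, so
\[
\|\M(\bb-\bb_0)\|\le4\|\M\mathbf h+\w\| .
\]
The two sides are independent. By \eqref{eq:ball}, this event has probability at most $C(\sigma/\|\bb-\bb_0\|)^\ell$. Summing over dyadic distances gives $\AMSE\le C\sigma^2\sum_{j\ge0}2^{j(2+d-\ell)}$, and the series converges for $\ell>d+2$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}

Write $\uu=\z/\|\z\|$. For a measure $\xi\le\nu\times\nu$, let $Z_\xi(\M,r)=r^{-\ell}\,\xi\{\|\M\uu\|\le r\}$.

\subsection{Reduction to a thin set}

Let $\gamma_\uu$ be Lebesgue measure on the subspace $\{\mathbf\Psi\in\R^{\ell\times n}:\mathbf\Psi\uu=\mathbf 0\}$. This subspace has codimension $\ell$, and its Frobenius distance from $\M$ is $\|\M\uu\|$. The locally finite measure $\Gamma_\xi=\int\gamma_\uu\,d\xi$ therefore satisfies
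\[
c\,Z_\xi(\M,r/2)\le r^{-\ell n}\,\Gamma_\xi(B(\M,r))\le C\,Z_\xi(\M,r).
\]
Let $h_\xi$ be the density of the absolutely continuous part of $\Gamma_\xi$. By the differentiation theorem for measures~\cite[Ch.~2]{Mattila}, for almost every $\M$,
\begin{equation}\label{eq:diff}
c\,h_\xi(\M)\le\liminf_{r\to0}Z_\xi(\M,r)\le\limsup_{r\to0}Z_\xi(\M,r)\le C\,h_\xi(\M).
\end{equation}
A countable sum of singular measures is singular, so $\xi\mapsto h_\xi$ is countably additive.

Fix a non-integer $t$ with $0<t<\min\{d,\ell\}$. By Lemma~\ref{lem:dec}, $\nu\times\nu$ is a countable sum of measures $\xi$, each carried by some $H_i\times H_i$ or by a $t$-thin set. By \eqref{eq:diff} and additivity, almost every kernel that folds $\nu$ has $\liminf Z_\xi>0$ for one of these measures. The planes $H_i$ have dimension $\lceil t\rceil\le\ell$, so almost every kernel is injective on all of them. For such a kernel, the measures carried by $H_i\times H_i$ have $Z_\xi=0$ for small $r$. Consequently, for almost every kernel that folds $\nu$, one of the countably many thin sets $G$ satisfies
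\begin{equation}\label{eq:pos}
\liminf_{r\to0}Z_{(\nu\times\nu)|_G}(\M,r)>0 .
\end{equation}

\subsection{Parts (a) and (b)}

Fix one of these sets $G$, with chord lengths in $[\delta,R]$, and fix $\epsilon>0$. Let $Q$ be the pairing of Lemma~\ref{lem:thin}, and let $N$ and $\Lambda$ be as in Lemma~\ref{lem:lower}. By \eqref{eq:ball}, on $G$ we have $W(\z)\ge(\delta/\sigma)^\ell\one\{\|\M\uu\|\le\sigma/R\}$. Thus \eqref{eq:pos} implies
\begin{equation}\label{eq:mass}
\int W\,dQ\ge c(\M)\,\sigma^{\ell-t}\qquad\text{for all small }\sigma ,
\end{equation}
with $c(\M)>0$.

Let $D$ be the set of pairs with $\max\{N(\x),N(\x')\}>\sigma^{-\epsilon}$. By \eqref{eq:WN},
\[
\E\Big[\sigma^{t-\ell}\int_DW\,dQ\Big]\le C\Lambda\,\sigma^{\epsilon}.
\]
The right side is summable over dyadic $\sigma$. Hence, almost surely, $\int_DW\,dQ=o(\sigma^{\ell-t})$ along dyadic $\sigma$.

The measure $dP=\sigma^\epsilon W\one_{D^c}\,dQ$ is symmetric, has marginals at most $\mu$, and is carried by $\{\|\M\z\|\le\sigma\}$. Its chords have length at least $\delta$. By \eqref{eq:mass} and Lemma~\ref{lem:lecam}, almost every kernel that satisfies \eqref{eq:pos} has
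\[
\MMSE(\sigma^2,\M)\ge\tfrac1{16}\,c(\M)\,\delta^2\,\sigma^{\ell-t+\epsilon}
\]
for all small dyadic $\sigma$. By monotonicity, the same bound with a smaller constant holds for all small $\sigma$. Letting $\epsilon\to0$ and $t\to\min\{d,\ell\}$ along sequences proves (a).

For (b), the lower bound follows from (a) and Lemma~\ref{lem:two}. The upper bound follows from Theorem~\ref{th:suff}, since $d^\star\le d_{\max}$.

\subsection{Part (c)}

Let $Y_r=\int W(\uu)\,d\xi$, where $W$ is defined with $r\le1$ in place of $\sigma$. The mean of $Y_r$ is the total mass $|\xi|$. Its second moment is bounded uniformly in $r$, by Lemma~\ref{lem:corr} and the hypothesis. The Paley--Zygmund inequality gives $\PP(Y_r\ge|\xi|/2)\ge c$, with $c$ independent of $r$. With probability at least $c$, this event therefore occurs for infinitely many dyadic $r$. By \eqref{eq:ball}, $Z_{\nu\times\nu}(\M,r)\ge c_\ell Y_r$, so every such kernel folds $\nu$. \hfill\IEEEQED

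\end{document}
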